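# Event-triggered Control From Noisy Data Beyond Emulation: Exact Conditions for a Given Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study event-triggered state feedback, with a constant gain and a zero-order hold, for a continuous-time linear plant known only through noisy off-line data. The data satisfy a rank condition and a noise energy bound. Emulation-based designs start from a gain that stabilizes all plants consistent with the data. We replace this requirement by a necessary and sufficient one. Fix a gain and $\tau>0$, and suppose each consistent plant can be practically stabilized, with inter-event times at least $\tau$, by a triggering policy tailored to it. Then one data-based policy, with the same $\tau$, makes all these plants exponentially input-to-state stable with respect to disturbances and on-line measurement noise. For large gains along suitable directions computed from the data, the existence of such a $\tau$ has an algebraic characterization, which does not require the closed-loop matrix to be Hurwitz. On a family of plants of order $n$, the resulting design tolerates noise up to the limit for arbitrary controllers, which exceeds $1/4$, whereas emulation tolerates $O(\sqrt n\,4^{-n})$. The policy is obtained by compactness, and computational efficiency is not claimed.

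## I. Introduction

In event-triggered control, the measurements determine when the sensors communicate with the controller [2], [3]. A design consists of a feedback law and a triggering policy. It is usually obtained by emulation: the feedback law stabilizes the loop without the network, and the policy keeps the sampling error too small to destroy stability. The policy must also keep transmissions apart, which is delicate under disturbances [4] and measurement noise [5].

De Persis, Postoyan and Tesi [1] carried out this program for unknown continuous-time linear plants and noisy data. They assume the feasibility of a linear matrix inequality (LMI), which yields a gain and a quadratic Lyapunov function common to all plants consistent with the data. With a second LMI, a mixed threshold gives practical exponential input-to-state stability (ISS), with a minimum inter-event time that depends on the size of the disturbance [1, Theorem 4]. Time-regularization gives exponential ISS [1, Theorem 5]. These conditions are only sufficient, and on-line measurement noise is left open [1, Remark 2].

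Xu et al. [6] later proposed a dynamic rule and treated quantization, using the same LMI for the gain. Sufficient conditions for the joint design of triggering rules and sparse gains under process and measurement noise appear in [7]. Nonlinear plants with noise-free data are studied in [8], and aperiodic sampling in [9]. Within the informativity framework [10], necessary and sufficient LMIs are known for quadratic stabilization in continuous time [11]. These works do not determine when the event-triggered problem itself has a solution.

We address this question with the data assumptions and the controller structure of [1]. There are three contributions.

- Theorem 1 gives a necessary and sufficient condition for any given gain and any given minimum inter-event time. The condition concerns one consistent plant at a time and is implied by the hypotheses of [1, Theorems 4 and 5]. The conclusion is exponential ISS with respect to both disturbances and on-line measurement noise, with no bound on either known in advance.
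- Theorem 2 makes the condition algebraic for large gains along *admissible* directions. Such directions can be computed from the data unless $B=0$ is consistent with them. A policy then exists if and only if, for each consistent plant, $A+BK$ is invertible and certain fixed modes are stable. Thus the choice of transmission times can stabilize a loop whose continuous-time version is unstable.
- Proposition 2 gives a family of datasets on which this design succeeds whenever any controller does. On this family, linear time-invariant (LTI) feedback, continuous or periodically sampled, tolerates only exponentially small noise.

Several ingredients have precedents. Alternating unstable sampling periods can give a stable loop, see the survey [12]. Pointwise contraction by products of sampled-data matrices goes back to Stanford [13]; see also [14]. Trying candidate controllers in a fixed order is classical in switching adaptive control [15]. The result closest to Theorem 2 that we know of is the state nullification theorem of Artstein and Weiss [16], where the sampling period is fixed and the gain varies freely. Here the gain cannot vary, and the main technical step is to show that timing can replace it. Exponential limits to stabilization by a common linear controller were found in [17], [18].

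Section II states the problem. Section III treats the triggering policy and Section IV the gain. Section V compares tolerable noise levels, and Section VI concludes. Two proofs are given in the appendix.

*Notation.* $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ the induced norm, and $M^\dagger$ the pseudoinverse of $M$. We write $\|d\|_{[0,t]}:=\sup_{s\in[0,t]}|d(s)|$ and $\|d\|_\infty:=\sup_{s\ge0}|d(s)|$. The vector of ones is $\mathbf 1$.

## II. Framework

The plant, the measurement and the control law are

$$\dot x=Ax+Bu+d,\qquad y=x+w,\qquad u(t)=Ky(t_k),\quad t\in[t_k,t_{k+1}), \tag{1}$$

with $x(t)\in\mathbb R^n$ and $u(t)\in\mathbb R^m$. The signals $d$ and $w$ are unknown, measurable and bounded. The setting of [1] is $w\equiv0$. A *triggering policy* is any causal rule that generates the times $0=t_0<t_1<\cdots$ from $y$. If this sequence is finite, the last input is held forever.

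The true matrices $(A_\star,B_\star)$ are unknown. An off-line experiment provides $T$ samples of the input, the state and its derivative. They form the columns of matrices $U_0,X_0,X_1$, which satisfy $X_1=A_\star X_0+B_\star U_0+D_0$ with $D_0$ unknown. The two assumptions of [1] are in force throughout.

**Assumption 1.** $Z:=\begin{bmatrix}U_0\\X_0\end{bmatrix}$ has full row rank. □

**Assumption 2.** $D_0D_0^\top\preceq\Delta\Delta^\top$ for a known matrix $\Delta$. □

The set of consistent plants,

$$\Sigma:=\{(A,B):\ DD^\top\preceq\Delta\Delta^\top\ \text{ for } D=X_1-AX_0-BU_0\},$$

is therefore compact and contains the true plant. As in [10], a guarantee drawn from the data must hold on all of $\Sigma$.

We say that a policy *solves the problem for $(K,\tau)$* if there are $c_1,c_2,c_3>0$ such that, for all $(A,B)\in\Sigma$ and all $x(0)$, $d$, $w$,

$$t_{k+1}-t_k\ge\tau\quad\text{for all }k, \tag{2}$$

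$$|x(t)|\le c_1e^{-c_2t}|x(0)|+c_3\big(\|d\|_{[0,t]}+\|w\|_{[0,t]}\big)\quad\text{for all }t\ge0. \tag{3}$$

## III. Learning a triggering policy

In this section $K$ is fixed and arbitrary.

### A. Sampling schedules

A *schedule* is a finite nonempty sequence $h=(h_1,\dots,h_q)$ of positive numbers. Its duration is $|h|_1:=\sum_i h_i$. For square matrices $A,N$, define

$$M_{A,N}(s):=I+\int_0^se^{A\rho}\,d\rho\,(A+N),\qquad M_{A,N}(h):=M_{A,N}(h_q)\cdots M_{A,N}(h_1). \tag{4}$$

For $\theta=(A,B)$, put $M_\theta:=M_{A,BK}$. When $d\equiv w\equiv0$, the inter-event times $h_1,\dots,h_q$ take the state of (1) from $x$ to $M_\theta(h)x$.

We call $\theta$ *$\tau$-contractible* if, for every $x\ne0$, some schedule with all entries at least $\tau$ satisfies $|M_\theta(h)x|<|x|$. Let $\tau_K(\theta)\in[0,\infty]$ be the supremum of the numbers $\tau>0$ with this property, with $\tau_K(\theta)=0$ if there are none.

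**Lemma 1.** Let $\theta_0$ be $\tau$-contractible. There are an open neighborhood $\mathcal O$ of $\theta_0$, a finite set $\mathcal H$ of schedules with entries at least $\tau$, and a map $\pi:\mathbb R^n\to\mathcal H$ such that

$$|M_\theta(\pi(y))y|\le|y|/4\qquad\text{for all }\theta\in\mathcal O,\ y\in\mathbb R^n. \tag{5}$$

□

*Proof.* By compactness of the unit sphere and linearity, there is $\rho<1$ such that every $x$ has a schedule, with entries at least $\tau$, for which $|M_{\theta_0}(h)x|\le\rho|x|$. By concatenation, each unit vector has such a schedule with $|M_{\theta_0}(h)x|<1/8$. By compactness again, a finite set $\mathcal H$ of these schedules serves all unit vectors. Let $\pi(y)$ minimize $|M_{\theta_0}(h)y|$ over $\mathcal H$. Let $\mathcal O$ be the set of $\theta$ with $\|M_\theta(h)-M_{\theta_0}(h)\|<1/8$ for all $h\in\mathcal H$. ■

### B. Triggering rule and exact condition

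Suppose every plant in $\Sigma$ is $\tau$-contractible. Cover $\Sigma$ by finitely many neighborhoods $\mathcal O_1,\dots,\mathcal O_J$ from Lemma 1, with maps $\pi_1,\dots,\pi_J$.

The policy works in rounds. Round $l$ starts with a transmission at time $s_l$ and has an index $j_l$, where $s_0=0$ and $j_0=1$. Write $y_l:=y(s_l)$. The inter-event times of the round are the entries of $h^l:=\pi_{j_l}(y_l)$. Then

$$s_{l+1}=s_l+|h^l|_1,\qquad j_{l+1}=\begin{cases}j_l&\text{if }|y_{l+1}|\le|y_l|/2,\\ 1+(j_l\bmod J)&\text{otherwise.}\end{cases} \tag{6}$$

In the second case we say that the round *fails*. The rule is self-triggered, since it reads $y$ only at transmission times. The next theorem shows that continuous monitoring cannot enlarge the set of feasible pairs $(K,\tau)$.

**Theorem 1.** Suppose Assumptions 1 and 2 hold, and let $K\in\mathbb R^{m\times n}$ and $\tau>0$. The following are equivalent.

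(i) For each $\theta\in\Sigma$ there are a policy and a constant $c$, both possibly depending on $\theta$, such that every solution of (1) with $d\equiv w\equiv0$ satisfies (2) and $\limsup_{t\to\infty}|x(t)|\le c$.

(ii) Every $\theta\in\Sigma$ is $\tau$-contractible.

(iii) Some policy solves the problem for $(K,\tau)$.

When they hold, (6) is such a policy. They hold for some $\tau>0$ if and only if $\tau_K(\theta)>0$ for every $\theta\in\Sigma$. □

*Proof.* Clearly (iii) implies (i).

Assume (i), and fix $\theta\in\Sigma$ and $x_0\ne0$. Contraction of $x_0$ is unaffected by scaling, so we may assume $|x_0|>c$. The solution from $x_0$ satisfies $|x(t)|<|x_0|$ for all large $t$. If there are infinitely many transmissions, take a large $t=t_k$. Otherwise take a large $t$ at least $\tau$ after the last transmission. In both cases $x(t)=M_\theta(h)x_0$ for a schedule with entries at least $\tau$. This proves (ii).

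Assume (ii) and use (6). Then (2) holds by construction, and solutions exist for all times. Fix $\theta\in\Sigma$, an index $j$ with $\theta\in\mathcal O_j$, and $t\in[s_l,s_{l+1})$. Put $v:=\|d\|_{[0,t]}+\|w\|_{[0,t]}$. Since $\Sigma$ is compact and finitely many schedules are used, variation of constants gives $L\ge1$, independent of $\theta$, $t$ and the solution, such that

$$\|M_\theta(h^i)\|\le L,\qquad |y_{i+1}-M_\theta(h^i)y_i|\le Lv\quad(i<l),\qquad |x(t)|\le L(|y_l|+v). \tag{7}$$

By (5) and (7), a round $i<l$ with index $j$ and $|y_i|\ge4Lv$ does not fail. Also, every round $i<l$ satisfies $|y_{i+1}|\le2L\max\{|y_i|,4Lv\}$.

Let $p$ be the largest $i\le l$ with $|y_i|<4Lv$, and let $p=0$ if there is none. Successive failures occur at cyclically consecutive indices, and none of the rounds $p+1,\dots,l-1$ fails at index $j$. So these rounds contain at most $J-1$ failures, and the rounds $p,\dots,l-1$ contain at most $J$. Each of the other rounds reduces $|y_i|$ by a factor of at least two. Therefore

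$$|y_l|\le(4L)^J2^{p-l}\max\{|y_p|,4Lv\}\le(4L)^J\big(2^{-l}|y_0|+4Lv\big).$$

If $\bar\tau$ is the largest duration of the schedules, then $l+1>t/\bar\tau$. Together with $|y_0|\le|x(0)|+v$ and (7), this gives (3) with $c_2=(\ln2)/\bar\tau$.

Finally, suppose $\tau_K>0$ on $\Sigma$. By Lemma 1, each plant in $\Sigma$ has a neighborhood whose elements are $\tau'$-contractible for a common $\tau'>0$. A finite subcover gives (ii) for some $\tau>0$. The converse is immediate. ■

**Remark 1** (Comparison with [1]). The conclusions of [1, Theorems 4 and 5] apply to every plant in $\Sigma$. Hence their hypotheses imply (i), with $\tau$ equal to the inter-event bound of the respective theorem at $d\equiv0$. Theorem 1 keeps this bound for all $d$ and $w$, and (3) has no residual constant. It also attains every larger $\tau$ for which model-based policies could ensure (i). □

The bound (2) is dictated by the worst plant in $\Sigma$. While the state dominates the noise, the policy can adjust to the actual plant.

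**Proposition 1.** Suppose item (ii) of Theorem 1 holds, and let $\vartheta:\Sigma\to\mathbb R$ be continuous with $\vartheta<\tau_K$. There are a policy of the form (6) solving the problem for $(K,\tau)$ and a constant $c_4$ with the following property. For every $\theta\in\Sigma$, we have $t_{k+1}-t_k\ge\vartheta(\theta)$ whenever $|x|\ge c_4(\|d\|_\infty+\|w\|_\infty)$ on $[0,t_k]$. □

*Proof.* Each $\theta_0\in\Sigma$ is $\tau'$-contractible for some $\tau'\ge\tau$ with $\tau'>\vartheta(\theta_0)$. Apply Lemma 1 with $\tau'$, and shrink $\mathcal O$ so that $\vartheta<\tau'$ on $\mathcal O\cap\Sigma$. Number a finite subcover by nonincreasing $\tau'$, and set $c_4=4L+1$.

Let $\theta\in\mathcal O_j$. Under the stated condition, no round of index $j$ completed by time $t_k$ has failed. So the current index is at most $j$, and the current schedule has entries larger than $\vartheta(\theta)$. ■

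By Lemma 1, $\tau_K$ is lower semicontinuous. It is therefore the pointwise limit of an increasing sequence of such functions $\vartheta$.

## IV. Learning a feedback gain

It remains to find gains with $\tau_K>0$ on $\Sigma$. A Hurwitz matrix $A+BK$ suffices, because $M_\theta(s)=I+s(A+BK)+O(s^2)$ is then Schur for small $s>0$. We show that much less is needed.

### A. Two obstructions

A pair of real square matrices is *irreducible* if its only common invariant real subspaces are $\{0\}$ and the whole space. In a suitable basis, any pair $(A,N)$ is block upper triangular with irreducible diagonal pairs $(A_i,N_i)$. The *fixed modes* of $(A,N)$ are the eigenvalues of those $A_i$ for which $N_i=0$.

By the Jordan–Hölder theorem, they do not depend on the basis. They are unchanged when $N$ is multiplied by a nonzero scalar. The notion is analogous to the quotient fixed modes of decentralized control [19].

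**Lemma 2.** If $\tau_K(A,B)>0$, then $A+BK$ is invertible and all fixed modes of $(A,BK)$ have negative real part. □

*Proof.* By (4), every $M_\theta(h)$ fixes each vector in $\ker(A+BK)$, so this kernel is trivial.

Suppose $N_i=0$ and $A_i$ is not Hurwitz. Choose $\xi$ with $\inf_{t\ge0}|e^{A_it}\xi|>0$. Let $x$ have $i$th block $\xi$ and all other blocks zero. The $i$th block of $M_\theta(h)x$ is $e^{A_i|h|_1}\xi$, so $M_\theta(h)x$ stays away from zero. This contradicts repeated use of (5). ■

### B. Gain directions from data

A matrix $K_0\in\mathbb R^{m\times n}$ of rank $r\ge1$ is an *admissible direction* if $BK_0$ has $r$ distinct negative eigenvalues for every $(A,B)\in\Sigma$. In that case $BK_0$ is diagonalizable, and its other eigenvalues are zero. For $m=1$ the condition reads $K_0B<0$ on $\Sigma$.

**Lemma 3.** Let $\Pi:=I-X_0^\dagger X_0$, and let $r$ be the number of positive eigenvalues of $X_1\Pi X_1^\top-\Delta\Delta^\top$. If $r\ge1$, there is an admissible direction of rank $r$. If $r=0$, then $\Sigma$ contains a plant with $B=0$. □

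The proof, in Appendix A, gives a formula for $K_0$.

### C. Exact condition for large gains

Along admissible directions, the obstructions of Lemma 2 are eventually the only ones.

**Theorem 2.** Suppose Assumptions 1 and 2 hold, and let $K_0$ be an admissible direction. There is $\kappa_0>0$ such that, for every $K=\kappa K_0$ with $\kappa\ge\kappa_0$, the following are equivalent.

(i) Some policy solves the problem for $(K,\tau)$, for some $\tau>0$.

(ii) For every $(A,B)\in\Sigma$, the matrix $A+BK$ is invertible and all fixed modes of $(A,BK_0)$ have negative real part. □

The proof uses schedules that make one mode overshoot and leave the others almost unchanged. Call a real square matrix of order at most $n$ a *flip* if exactly one of its eigenvalues, counted with multiplicity, lies in the disc $|z+2|<1/2$, and all the others lie in the disc $|z-1|<1/(8n)$. The key fact, proved in Appendix B, is that one flip yields a deadbeat schedule.

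**Lemma 4.** Let $(A,N)$ be an irreducible pair of order at most $n$, with $A+N$ invertible. If $M_{A,N}(h)$ is a flip for some schedule $h$, then $M_{A,N}(h')=0$ for some schedule $h'$. □

*Proof of Theorem 2.* Theorem 1 and Lemma 2 show that (i) implies (ii). For the converse, we first construct flips.

Let $N$ belong to the compact set $\mathcal N:=\{BK_0:(A,B)\in\Sigma\}$. Write its nonzero eigenvalues as $-\mu_i$, with $0<\mu_1<\dots<\mu_r$. Then

$$M_{0,N}(h)=p_h(-N),\qquad p_h(z):=\prod_l(1-h_lz).$$

The map $(h_1,\dots,h_r)\mapsto(p_h(\mu_i))_{i=1}^r$ vanishes at the point $h_l=1/\mu_l$. Its Jacobian there is diagonal and invertible. So the image of the positive orthant contains a neighborhood of $0$ in $\mathbb R^r$.

Given $\xi\in\mathbb R^r$, the vector $(\xi_i/(1-h_{r+1}\mu_i))_{i=1}^r$ lies in this neighborhood when $h_{r+1}$ is large. Hence some schedule of length $r+1$ has $p_h(\mu_i)=\xi_i$ for all $i$. Taking one entry of $\xi$ equal to $-2$ and the others equal to $1$ makes $M_{0,N}(h)$ a flip.

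By continuity of eigenvalues and compactness of $\mathcal N$, there is $\varepsilon>0$ with the following property. For each $N\in\mathcal N$ and each nonzero eigenvalue $-\mu$ of $N$, some schedule $h$ satisfies

$$p_h(\mu)<0,\qquad M_{A',N}(h)\text{ is a flip whenever }\|A'\|\le\varepsilon. \tag{8}$$

Choose $\kappa_0>0$ with $\|A\|\le\varepsilon\kappa_0$ on $\Sigma$.

Now let $\kappa\ge\kappa_0$, assume (ii), and fix $\theta=(A,B)\in\Sigma$. Put $N=BK_0$ and triangularize $(A,N)$ as in Section IV-A. Consider a diagonal pair with $N_i\ne0$. Since $N$ is diagonalizable, so is $N_i$. Thus $N_i$ has a nonzero eigenvalue $-\mu$, and we take $h$ from (8).

For $\sigma\in[0,1]$, the matrix $M_{\sigma A/\kappa,N}(h)$ is a block triangular flip. At $\sigma=0$, its eigenvalue near $-2$ is $p_h(\mu)$, which belongs to block $i$. The two discs are disjoint, so by continuity the eigenvalue near $-2$ still belongs to block $i$ at $\sigma=1$. Hence

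$$M_{A_i,\kappa N_i}(h/\kappa)=M_{A_i/\kappa,N_i}(h)$$

is a flip. By (ii), $A_i+\kappa N_i$ is invertible. Lemma 4 gives a schedule for which the $i$th diagonal block of $M_\theta$ vanishes.

Concatenate these schedules over all $i$ with $N_i\ne0$, of which there is at least one, and call the result $g$. Each diagonal block of $M_\theta(g)$ is either zero or equals $e^{A_i|g|_1}$ with $A_i$ Hurwitz. So $M_\theta(g)$ is Schur, and one of its powers has norm less than one. Thus $\tau_K(\theta)>0$, and Theorem 1 gives (i). ■

For one input, the condition takes a familiar form.

**Corollary 1.** Let $m=1$ and $C\in\mathbb R^{1\times n}$. Suppose that every $(A,B)\in\Sigma$ satisfies

$$CB>0,\qquad\det\begin{bmatrix}A&B\\C&0\end{bmatrix}\ne0. \tag{9}$$

Then, for all sufficiently large $\kappa$, the problem is solvable for $K=-\kappa C$ and some $\tau>0$ if and only if $(A,B)$ is stabilizable and $(C,A)$ is detectable for every $(A,B)\in\Sigma$. □

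*Proof.* The direction $-C$ is admissible. By (9) and compactness,

$$\det(A-\kappa BC)=\kappa\det\begin{bmatrix}A&B\\C&1/\kappa\end{bmatrix}\ne0$$

on $\Sigma$ for large $\kappa$.

Let $\mathcal R$ be the controllable subspace and $\mathcal U$ the unobservable subspace. The chain $\mathcal R\cap\mathcal U\subset\mathcal R\subset\mathbb R^n$ is invariant under $A$ and $BC$. The matrix $BC$ induces zero on $\mathcal R\cap\mathcal U$ and on $\mathbb R^n/\mathcal R$.

On $\mathcal R/(\mathcal R\cap\mathcal U)$ the induced triple is minimal, and $BC\ne0$ there because $CB>0$. This pair is irreducible, since a common invariant subspace either lies in $\ker C$ or contains $B$. The fixed modes are therefore the eigenvalues of $A$ on $\mathcal R\cap\mathcal U$ and on $\mathbb R^n/\mathcal R$. They all have negative real part exactly when the triple is stabilizable and detectable. Apply Theorem 2. ■

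Continuous-time high-gain feedback is unstable if $(C,A,B)$ has a zero in the open right half-plane. Corollary 1 allows such zeros, since (9) excludes only a zero at the origin.

**Remark 2** (A test on the data). Let $[\hat B\ \ \hat A]:=X_1Z^\dagger$ and $\rho:=\|\Delta\|\,\|Z^\dagger\|$. Every consistent $[B\ \ A]$ equals $(X_1-D)Z^\dagger$, so it lies within $\rho$ of this estimate. By the Hautus test, all conditions of Corollary 1 hold if $C\hat B>\rho\|C\|$ and the smallest singular values of

$$\begin{bmatrix}\hat A-\lambda I&\hat B\end{bmatrix},\qquad\begin{bmatrix}\hat A-\lambda I\\C\end{bmatrix},\qquad\begin{bmatrix}\hat A&\hat B\\C&0\end{bmatrix}$$

exceed $\rho$ whenever $\operatorname{Re}\lambda\ge0$. □

## V. Tolerable noise levels

Let $n\ge2$, $\hat A=\operatorname{diag}(1,\dots,n)$ and $\hat B=\mathbf 1$. Consider data with $ZZ^\top=TI$ and $X_1=\hat AX_0+\hat BU_0$. Such data can be generated because $(\hat A,\hat B)$ is controllable. Take $\Delta=\delta\sqrt T I$ with $\delta>0$, the choice made in [1] for disturbances bounded by $\delta$. Then

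$$\Sigma=\{(A,B):\ \|[A-\hat A\ \ \ B-\hat B]\|\le\delta\}.$$

Let $\delta_n$ be the distance, in this norm, from $(\hat A,\hat B)$ to the closed set of real nonstabilizable pairs. For $\delta\ge\delta_n$, no controller of any kind stabilizes all of $\Sigma$.

**Proposition 2.** For these data the following holds.

(a) We have $1/4<\delta_n\le1/2$. For every $\delta<\delta_n$ and all sufficiently large $\kappa$, the problem is solvable for $K=-\kappa\mathbf 1^\top$ and some $\tau>0$.

(b) Suppose a finite-dimensional LTI state-feedback controller, static or dynamic, internally stabilizes all of $\Sigma$, either in continuous time or through a zero-order hold with a constant period. Then $\delta\le4/\binom{2n}{n}$. □

*Proof.* (a) Replacing the first two diagonal entries of $\hat A$ by $3/2$ destroys stabilizability, so $\delta_n\le1/2$.

A nonstabilizable pair at distance $\delta_n$ provides $\lambda\in\mathbb C$ and a unit vector $\xi\in\mathbb C^n$ with

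$$\sum_i|i-\lambda|^2|\xi_i|^2+\Big|\sum_i\xi_i\Big|^2\le\delta_n^2.$$

Let $j\in\{1,\dots,n\}$ be nearest to $\operatorname{Re}\lambda$. For $i\ne j$ we have $|i-\lambda|\ge|i-j|-1/2$. Hence $\sum_{i\ne j}|\xi_i|^2\le4\delta_n^2$ and $\sum_{i\ne j}|i-\lambda|^{-2}\le\pi^2$. The Cauchy–Schwarz inequality gives

$$|\xi_j|\le\Big|\sum_i\xi_i\Big|+\sum_{i\ne j}|\xi_i|\le\sqrt{1+\pi^2}\,\delta_n.$$

So $1\le(5+\pi^2)\delta_n^2$, and $\delta_n>1/4$.

Let $\delta<\delta_n$ and $(A,B)\in\Sigma$. We check Corollary 1 with $C=\mathbf 1^\top$. The pair $(A,B)$ is stabilizable. The pair $(A^\top,\mathbf 1)$ also lies in $\Sigma$, so $(C,A)$ is detectable. Moreover, $CB\ge n-\sqrt n\,\delta>0$.

Finally, suppose $Ax+Bu=0$ and $\mathbf 1^\top x=0$. The vector $\omega:=\hat Ax+\mathbf 1u$ satisfies $|\omega|\le\delta|(x,u)|$. From $|x|^2\le x^\top\hat Ax=x^\top\omega$ we get $|x|\le|\omega|$. From $\sum_i(\omega_i-u)/i=0$ we see that $u$ is a weighted mean of the $\omega_i$, so $|u|\le|\omega|$. Thus $|(x,u)|\le\sqrt2\,\delta|(x,u)|$, which forces $(x,u)=0$. This proves (9).

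(b) We use the conformal mapping method for gain margins [20], starting in continuous time. Connect the controller to $\dot x=\hat Ax+\mathbf 1u+e_nv$, where $e_n$ is the last unit vector. Let $S$ be the transfer function from $v$ to $u$. The transfer function from $v$ to $x_i$ is $S(s)/(s-i)$ for $i<n$, and $(S(s)+1)/(s-n)$ for $i=n$. Internal stability forces

$$S(1)=\dots=S(n-1)=0,\qquad S(n)=-1.$$

For real $|\gamma|\le\delta$, the plant $(\hat A,\mathbf 1+\gamma e_n)$ lies in $\Sigma$. Its closed-loop characteristic polynomial is the nominal one multiplied by $1-\gamma S$. Therefore $\delta S$ maps the open right half-plane into $\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$.

The function $\psi(\zeta)=2\zeta/(1+\zeta^2)$ maps the unit disc conformally onto this set. So $\varphi:=\psi^{-1}(\delta S)$ is analytic, bounded by one, and zero at $1,\dots,n-1$. Since $\varphi(n)$ is real and $\psi(\varphi(n))=-\delta$, we have $|\varphi(n)|\ge\delta/2$. Dividing out the Blaschke factors of the zeros gives

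$$\frac\delta2\le|\varphi(n)|\le\prod_{i=1}^{n-1}\frac{n-i}{n+i}=\frac{2}{\binom{2n}{n}}.$$

With sampling period $h$, hold $v$ together with $u$. The same argument applies on $\{|z|>1\}\cup\{\infty\}$, with the points $e^{h},\dots,e^{nh}$ in place of $1,\dots,n$. The $i$th Blaschke factor now has modulus $\sinh((n-i)h/2)/\sinh((n+i)h/2)$ at $e^{nh}$. By convexity of $\sinh$, this is at most $(n-i)/(n+i)$. ■

The LMI used in [1] and [6] makes $A+BK$ Hurwitz on $\Sigma$, so it is subject to item (b). For $n=10$ it is infeasible when $\delta>2.2\cdot10^{-5}$, while item (a) covers $\delta=0.25$. By item (b), neither a better Lyapunov function nor another constant sampling period can close this gap.

## VI. Concluding remarks

For a given gain and minimum inter-event time, event-triggered stabilization from noisy data is possible exactly when it is possible for each consistent plant separately. Exponential ISS with respect to disturbances and on-line measurement noise then needs no further assumption. For large gains along admissible directions, the only obstructions are a singular closed-loop matrix and fixed modes in the closed right half-plane.

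These results concern feasibility. The number $J$ of candidate maps is not estimated, the bounds obtained for $c_1$ and $c_3$ grow exponentially with $J$, and large gains may force a small $\tau$. The optimality in Theorem 1 refers to the minimum inter-event time and not to the average transmission rate. An efficient construction of the schedules, and an algebraic test valid for every gain, remain open.

## Appendix

### A. Proof of Lemma 3

If $r=0$, the pair $(X_1X_0^\dagger,0)$ has residual $X_1\Pi$ and belongs to $\Sigma$.

Let $r\ge1$. By Assumption 1, $\tilde U:=U_0\Pi$ has full row rank. Put $\Pi_1:=\tilde U^\dagger\tilde U\preceq\Pi$. For $(A,B)\in\Sigma$ with residual $D$, we have $(X_1-D)\Pi=B\tilde U$. Hence $B\tilde U=(X_1-D)\Pi_1$ and $X_1(\Pi-\Pi_1)=D(\Pi-\Pi_1)$. It follows that

$$X_1\Pi_1X_1^\top-D\Pi_1D^\top=X_1\Pi X_1^\top-D\Pi D^\top\succeq X_1\Pi X_1^\top-\Delta\Delta^\top.$$

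Choose $C\in\mathbb R^{r\times n}$ with $C(X_1\Pi X_1^\top-\Delta\Delta^\top)C^\top\succ0$. After multiplying $C$ on the left by an invertible matrix, we may assume $CX_1\Pi_1X_1^\top C^\top=I$. Then $\|CD\Pi_1\|<1$. With $G:=\tilde UX_1^\top C^\top$,

$$CBG=I-(CD\Pi_1)(CX_1\Pi_1)^\top,\qquad\text{so}\quad\|CBG-I\|<1.$$

The leading principal minors $m_1,\dots,m_r$ of $CBG$ are thus positive, uniformly on the compact set $\Sigma$. Put $m_0=1$.

We now use the scaling of Fisher and Fuller [21]. For $\gamma>0$, set

$$K_0:=-G\Lambda C,\qquad\Lambda:=\operatorname{diag}(1,\gamma,\dots,\gamma^{r-1}).$$

Uniformly on $\Sigma$, as $\gamma\to0$,

$$\det(zI-\Lambda CBG)=\sum_{i=0}^r(-1)^i\gamma^{i(i-1)/2}\big(m_i+O(\gamma)\big)z^{r-i}.$$

At $z=\gamma^{j-1/2}$, with $j\in\{0,\dots,r\}$, the $i$th term is of order $\gamma^{(i-j)^2/2}$ relative to the $j$th. For small $\gamma$ the polynomial therefore has sign $(-1)^j$ there, so it has $r$ distinct positive roots. Their negatives are eigenvalues of $BK_0$. Hence $K_0$ has rank $r$ and is admissible. ■

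### B. Proof of Lemma 4

We use Pringsheim's theorem [22, Theorem IV.6]: a power series with nonnegative coefficients and radius of convergence $\rho\in(0,\infty)$ has a singularity at the point $\rho$.

**Lemma 5.** Let $R\in\mathbb R^{p\times p}$ be a flip. Let $\lambda$ be its eigenvalue near $-2$, which is real, and let $E$ be the associated rank-one spectral projector. Let $Y\in\mathbb R^{k\times p}$ and $V\in\mathbb R^{p\times k}$, with $1\le k\le p$. If $\det(YR^jV)$ has the same sign for all integers $j\ge0$, then

$$\det(Y(I+aE)V)=\det(YV)\qquad\text{for all }a\in\mathbb R.$$

□

*Proof.* Put $R_0:=R(I-E)+E$, so that $R^j=R_0^j(I-E+\lambda^jE)$. Since $E$ has rank one, there are numbers $\alpha_j,\beta_j$ with

$$\det\big(YR_0^j(I-E+zE)V\big)=\alpha_j+z\beta_j\qquad\text{for all }z.$$

By the Cauchy–Binet formula, each of the sequences $\alpha_j$ and $\beta_j$ has the form $\xi^\top Q^j\eta$, where $Q$ is the $k$th compound matrix of $R_0$. The eigenvalues of $Q$ are products of $k$ eigenvalues of $R_0$. Their distance from $1$ is at most $(1+1/(8n))^n-1<1/7$.

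Hence the rational function $\sum_j\alpha_j\zeta^j$ has no pole in $|\zeta|\le7/8$. All poles of $\sum_j\lambda^j\beta_j\zeta^j$ have modulus less than $7/9$ and negative real part. The latter function vanishes at infinity because $Q$ is invertible, so it has a pole unless it is identically zero.

If it had a pole, the series $\sum_j\det(YR^jV)\zeta^j$, which is the sum of the two functions, would have radius of convergence $\rho<7/9$ and no singularity at $\rho$. This contradicts Pringsheim's theorem. Thus $\beta_0=0$, which is the claim. ■

*Proof of Lemma 4.* Let $p$ be the order of $(A,N)$ and write $M=M_{A,N}$. Let $\mathcal S$ consist of $I$ and all matrices $M(h)$. It is a semigroup, and it is path connected because $M(0)=I$. Let $\mathcal G$ be the set of its invertible elements.

Fix a flip $R\in\mathcal S$, with projector $E=bc^\top$ and $c^\top b=1$. Let $\mathcal S'$ be the semigroup generated by $\mathcal S$ and all matrices $I+aE$, $a\in\mathbb R$. These extra factors act like a freely varying output-feedback gain, as in [16]. We show that $\mathcal S'$ can nullify any vector, and then remove the extra factors.

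*Step 1. For nonzero $x,x'$ and proper subspaces $\mathcal U,\mathcal U'$ of $\mathbb R^p$, there is $W\in\mathcal G$ with*

$$Wx\notin\mathcal U,\qquad W^{-1}x'\notin\mathcal U'. \tag{10}$$

A subspace invariant under $\mathcal G$ is invariant under $M(s)$ for small $s\ge0$. It is therefore invariant under $M'(0)=A+N$ and $M''(0)=A(A+N)$. As $A+N$ is invertible, it is invariant under $A$ and $N$, so it is $\{0\}$ or $\mathbb R^p$. Consequently, $\mathcal Gx$ and $\mathcal G^{-1}x'$ both span $\mathbb R^p$.

Take nonzero row vectors $\ell,\ell'$ that vanish on $\mathcal U,\mathcal U'$, respectively. Padding schedules with zeros shows that, for large $q$, none of the real-analytic functions

$$\ell M(h)x,\qquad\ell'\operatorname{adj}(M(h))x',\qquad\det M(h)$$

vanishes identically on $\mathbb R^q$. So their product is nonzero at some $h\in(0,\infty)^q$, which proves (10).

*Step 2. Every $x\ne0$ is mapped to zero by an element of $\mathcal S'$.*

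Let $\Gamma\subset\mathcal S'$ be the semigroup generated by $\mathcal G$ and the matrices $I+aE$ with $a\ne-1$. We show by induction on $j\le p$ that $\Gamma x$ contains a dense, relatively open subset $\mathcal D_j$ of a $j$-dimensional affine subspace $\mathcal A_j\ne\{0\}$. Start with $\mathcal A_0=\{x\}$.

For $j<p$, use (10) to choose $W\in\mathcal G$ such that $c^\top W$ is not identically zero on $\mathcal A_j$ and $W^{-1}b$ is not in the direction space of $\mathcal A_j$. Then $(\xi,u)\mapsto W\xi+ub$ is an affine bijection from $\mathcal A_j\times\mathbb R$ onto an affine subspace $\mathcal A_{j+1}$. Since

$$(I+aE)W\xi=W\xi+a(c^\top W\xi)b,$$

the orbit $\Gamma x$ contains the image of the dense open set

$$\{(\xi,u):\ \xi\in\mathcal D_j,\ c^\top W\xi\ne0,\ u\ne-c^\top W\xi\}.$$

This completes the induction, so $\Gamma x$ contains a dense open subset of $\mathbb R^p$.

The same argument applies to $\Gamma^{-1}b$. Indeed, (10) is symmetric under inversion, and the matrices $I+aE$ with $a\ne-1$ form a group. The two orbits therefore meet, so $Wx=b$ for some $W\in\Gamma$. Then $(I-E)Wx=0$.

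*Step 3. $\mathcal S$ contains the zero matrix.*

Let $P\in\mathcal S$ have minimal rank $k$, and suppose $k\ge1$. Factor $P=VY$ with $V\in\mathbb R^{p\times k}$ and $Y\in\mathbb R^{k\times p}$, and put $f(W):=\det(YWV)$.

For $W\in\mathcal S$, the matrix $PWP=V(YWV)Y$ lies in $\mathcal S$, so it has rank $k$. Hence $f$ does not vanish on $\mathcal S$. By connectedness, $f$ has constant sign there.

We claim that, for all $W_i\in\mathcal S$ and $a_i\in\mathbb R$,

$$f\big(W_0(I+a_1E)W_1\cdots(I+a_qE)W_q\big)=f(W_0W_1\cdots W_q). \tag{11}$$

This is trivial for $q=0$. Assume it for $q-1$, and replace the factor $I+a_qE$ on the left by $R^j$. Since $W_{q-1}R^jW_q\in\mathcal S$, the induction hypothesis shows that the resulting value is $f(W_0\cdots W_{q-1}R^jW_q)$. Its sign does not depend on $j$.

Apply Lemma 5 to the matrices $YW_0(I+a_1E)\cdots W_{q-1}$ and $W_qV$. It shows that the factor $I+a_qE$ can be deleted without changing the left side of (11). The induction hypothesis then gives (11).

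By (11), $f$ does not vanish on $\mathcal S'$. But Step 2 gives $W\in\mathcal S'$ that annihilates the first column of $V$, and then $f(W)=0$. This contradiction shows that $k=0$. ■

## References

[1] C. De Persis, R. Postoyan, and P. Tesi, "Event-triggered control from data," arXiv:2208.11634.

[2] P. Tabuada, "Event-triggered real-time scheduling of stabilizing control tasks," *IEEE Trans. Autom. Control*, vol. 52, 2007.

[3] W. P. M. H. Heemels, K. H. Johansson, and P. Tabuada, "An introduction to event-triggered and self-triggered control," *Proc. IEEE Conf. Decision and Control*, 2012.

[4] D. P. Borgers and W. P. M. H. Heemels, "Event-separation properties of event-triggered control systems," *IEEE Trans. Autom. Control*, vol. 59, 2014.

[5] K. J. A. Scheres, R. Postoyan, and W. P. M. H. Heemels, "Robustifying event-triggered control to measurement noise," arXiv:2209.00849.

[6] T. Xu, Z. Sun, G. Wen, and Z. Duan, "Data-driven dynamic event-triggered control," arXiv:2401.03363.

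[7] Z. Yang, X. Lyu, D. Shi, and L. Shi, "Data-driven co-design of event-triggered and sparse control for resource-aware networked control systems," arXiv:2605.17816.

[8] H. Chen, C. De Persis, A. Bisoffi, and P. Tesi, "Event-triggered control of nonlinear systems from data," arXiv:2512.01938.

[9] J. Berberich, S. Wildhagen, M. Hertneck, and F. Allgöwer, "Data-driven analysis and control of continuous-time systems under aperiodic sampling," arXiv:2011.09221.

[10] H. J. van Waarde, J. Eising, H. L. Trentelman, and M. K. Camlibel, "Data informativity: a new perspective on data-driven analysis and control," *IEEE Trans. Autom. Control*, vol. 65, 2020.

[11] M. Wakaiki, "Operator-based data embedding for data-driven control of continuous-time systems from noisy data," arXiv:2608.17518.

[12] L. Hetel, C. Fiter, H. Omran, A. Seuret, E. Fridman, J.-P. Richard, and S. I. Niculescu, "Recent developments on the stability of systems with aperiodic sampling: An overview," *Automatica*, vol. 76, pp. 309–335, 2017.

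[13] D. P. Stanford, "Stability for a multi-rate sampled-data system," *SIAM J. Control Optim.*, vol. 17, 1979.

[14] L. Grüne, "Stabilization by sampled and discrete feedback with positive sampling rate," in *Stability and Stabilization of Nonlinear Systems*, Springer, 1999.

[15] M. Fu and B. R. Barmish, "Adaptive stabilization of linear systems via switching control," *IEEE Trans. Autom. Control*, vol. 31, 1986.

[16] Z. Artstein and G. Weiss, "State nullification by memoryless output feedback," *Math. Control Signals Systems*, vol. 17, pp. 38–56, 2005.

[17] X. Zeng, Z. Liu, Z. Du, N. Ozay, and M. Sznaier, "On the hardness of learning to stabilize linear systems," arXiv:2311.11151.

[18] X. Zeng, N. Ozay, and M. Sznaier, "Benefits of linear dynamic state feedback in co-stabilization," arXiv:2609.23692.

[19] Z. Gong and M. Aldeen, "Stabilization of decentralized control systems," *J. Math. Systems, Estimation, and Control*, vol. 7, 1997.

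[20] P. P. Khargonekar and A. Tannenbaum, "Non-Euclidian metrics and the robust stabilization of systems with parameter uncertainty," *IEEE Trans. Autom. Control*, vol. 30, 1985.

[21] M. E. Fisher and A. T. Fuller, "On the stabilization of matrices and the convergence of linear iterative processes," *Proc. Cambridge Philos. Soc.*, vol. 54, 1958.

[22] P. Flajolet and R. Sedgewick, *Analytic Combinatorics*, Cambridge University Press, 2009.
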